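\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{Sharp Uniform Truncation Rates for the Principal Component Expansion of a Conditional Copula}
\end{center}

\noindent\textbf{Abstract.} A conditional copula can be estimated from the first $K$ terms of its Karhunen-Lo\`eve expansion. The existing uniform consistency result for this estimator takes the discarded terms to be zero. We determine how large they can be in the supremum norm. For every conditional copula process with $d\ge2$ responses, the expansion converges uniformly at almost every value of the covariate. The largest possible expected error has exact order $K^{-1/(2d)}$, the square root of what a fixed grid guarantees. For $d=2$, a single model attains this order for all $K$. Suppose next that the covariate has a density bounded below on $[0,1]^p$ and that the copula is uniformly $s$-H\"older in the covariate. Then convergence at every covariate value is guaranteed if and only if $s>pd/4$. If also $s\ge p$, the largest possible error has exact order $K^{-(4s-pd)/(2p(d+2))}$.

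\medskip
\noindent\textbf{Keywords.} conditional copula process; Karhunen-Lo\`eve expansion; uniform convergence; truncation error; lower bounds.

\subsection*{1. Introduction}

Let $(Y_1,\dots,Y_d)$, $d\ge2$, be a random vector observed together with a covariate $X$. Write $H_x$ for its distribution function given $X=x$, and suppose that the margins $F_{1x},\dots,F_{dx}$ of $H_x$ are continuous. By the conditional form of Sklar's theorem \cite{patton}, exactly one copula $C_x$ satisfies
\[
H_x(y_1,\dots,y_d)=C_x\big(F_{1x}(y_1),\dots,F_{dx}(y_d)\big).
\]
Kernel estimators of $C_x$ were constructed in \cite{gvo}, and their limit theory was developed in \cite{vog}.

For $d=2$, Djaloud and Seck \cite{ds} took another route. They regard $C_x$ as a path of the process $C_X$, whose mean $\bar C$ is the partial copula, and they start from the Karhunen-Lo\`eve expansion
\begin{equation}\label{KL}
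C_x(\bu)=\bar C(\bu)+\sum_{k\ge1}\alpha_k(x)\varphi_k(\bu),\qquad \bu\in[0,1]^d.
\end{equation}
Keeping $K$ terms and estimating the mean, the scores and the eigenfunctions gives
\begin{equation}\label{est}
\hat C_x(\bu)=\hat{\bar C}(\bu)+\sum_{k=1}^K\hat\alpha_k(x)\hat\varphi_k(\bu).
\end{equation}
Proposition 4.1 of \cite{ds} is a bound on $\sup_\bu|\hat C_x(\bu)-C_x(\bu)|$ at a fixed $x$. Like the weak convergence theorem of that paper, it treats the remainder
\[
R_K(x,\bu)=C_x(\bu)-\bar C(\bu)-\sum_{k=1}^K\alpha_k(x)\varphi_k(\bu)
\]
as zero. How far these results extend beyond finite rank therefore depends on the supremum norm of $R_K(x)=R_K(x,\cdot)$. The unexplained variance, which is commonly used to choose $K$, measures only the mean square of $R_K$ over both variables.

General results on such expansions do not settle this question. Almost sure uniform convergence holds for continuous Gaussian processes \cite{in}, but a nondegenerate $C_X$ is bounded and hence not Gaussian. Steinwart \cite{st} obtained convergence in interpolation spaces for general processes, and Griebel and Li \cite{gl2} obtained uniform truncation bounds. The Sobolev embedding that leads to the supremum norm requires more than $d/2$ square-integrable derivatives, whereas a general copula has only one. Takhanov \cite{ta} gave uniform rates for the expansion of a smooth covariance function, which is a mean-square statement.

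One may also view \eqref{KL} as the singular value expansion of a kernel in $(x,\bu)$. On a product of two intervals, such expansions converge uniformly for Lipschitz kernels, by a result that goes back to Hammerstein (see \cite{tt}). Jeong and Townsend \cite{jt} showed that continuity alone does not ensure pointwise convergence.

In this paper, we find the worst-case size of $\|R_K(x)\|_\infty$ in two settings. At a random value of the covariate no assumption is needed, and Theorem 3.1 gives
\[
\sup_{\text{all models}}\E\|R_K(X)\|_\infty\asymp K^{-1/(2d)}.
\]
The checkerboard approximation \cite{li}, which interpolates on a grid of mesh $1/m$, uses $K=m^d$ fixed functions and has error at most $dK^{-1/d}$. Thus principal components, although adapted to the model, need about $K^2$ terms to guarantee what a fixed grid guarantees with $K$.

At a fixed value of the covariate, smoothness in $x$ is needed. Let $X$ have a density bounded below on $[0,1]^p$, and let $x\mapsto C_x(\bu)$ be $s$-H\"older uniformly in $\bu$. Theorem 4.1 shows that \eqref{KL} holds everywhere in all such models if and only if $s>pd/4$, and it gives the exact worst-case rate when also $s\ge p$. With two responses, one covariate and $s=2$, this rate is $K^{-3/4}$, against $K^{-2}$ for linear interpolation in $x$.

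Section 2 sets up the process and proves a bound on its Fourier coefficients. Section 3 treats a random value of the covariate. Section 4 treats a fixed value and returns to the estimator \eqref{est}. Two analytic lemmas are proved in the Appendix.

\subsection*{2. The conditional copula process and its coefficients}

A \emph{model} consists of a law for $X$ and a measurable family $x\mapsto C_x$ of $d$-copulas. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to the variable $\bu\in[0,1]^d$ and Lebesgue measure. The letter $c$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$. We write $A\asymp B$ when $A/B$ lies between two such constants.

Put $D(x,\bu)=C_x(\bu)-\bar C(\bu)$, where $\bar C=\E C_X$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator $\Gamma=\E[D(X,\cdot)\otimes D(X,\cdot)]$, and put $\sigma_k=\sqrt{\lambda_k}\le1$. Terms with $\lambda_k=0$ are omitted from all expansions. If an eigenvalue is repeated, any orthonormal choice of eigenfunctions is allowed. We use the versions of the scores and eigenfunctions for which
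\begin{equation}\label{dual}
\alpha_k(x)=\langle D(x,\cdot),\varphi_k\rangle,\qquad
\lambda_k\varphi_k(\bu)=\E[\alpha_k(X)D(X,\bu)]
\end{equation}
hold everywhere. Copulas are $1$-Lipschitz in each coordinate, so $\varphi_k$ and $R_K(x)$ are continuous.

We need two standard facts. First, the scores $\alpha_k(X)$ are centered and uncorrelated with variances $\lambda_k$. Hence, if $\|g\|_2=1$,
\begin{equation}\label{min}
\E\langle R_K(X),g\rangle^2=\sum_{k>K}\lambda_k\langle\varphi_k,g\rangle^2
\le\min\big\{\lambda_{K+1},\operatorname{Var}\langle C_X,g\rangle\big\}.
\end{equation}
Second, let $D_n$ be any sum of $n$ products of a function of $x$ and a function of $\bu$. The mean-square optimality of principal components gives
\begin{equation}\label{opt}
n\lambda_{2n}\le\sum_{k>n}\lambda_k\le\E\|D(X,\cdot)-D_n(X,\cdot)\|_2^2.
\end{equation}

The eigenfunctions need not be uniformly bounded, so we work with the fixed orthonormal basis
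\[
T_\bk(\bu)=2^{d/2}\prod_{j=1}^d\sin(\omega_{k_j}u_j),\qquad
\omega_k=(k-\tfrac12)\pi,\quad \bk\in\{1,2,\dots\}^d.
\]
Let $\delta_\bk$ be the standard deviation of $\langle C_X,T_\bk\rangle$, and let $\delta_1^*\ge\delta_2^*\ge\cdots$ be these numbers in decreasing order. The next lemma is the input for the upper bound of Section 3. Its proof uses dyadic blocks, as in Bernstein's theorem on absolute convergence \cite{zy}, and a count of the kind used for sparse grids \cite{bg}.

\head{Lemma 2.1.} In every model, $\delta_n^*\le cn^{-1-1/(2d)}$ and $\sigma_n\le cn^{-1-1/(2d)}$ for all $n\ge1$.

\head{Proof.} Let $C$ be a copula and $\mu$ its probability measure. Since $\cos\omega_k=0$, Fubini's theorem gives
\[
\langle C,T_\bk\rangle=\frac{2^{d/2}I_\bk}{\omega_{k_1}\cdots\omega_{k_d}},\qquad
I_\bk=\int\prod_j\cos(\omega_{k_j}u_j)\,d\mu(\bu).
\]
Here $I_\bk$ is the average of the $2^d$ numbers $\int e^{i\pi\mathbf n\cdot\bu/2}d\mu$ with $n_j=\pm(2k_j-1)$.

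For $\ba\in\{0,1,\dots\}^d$, put $|\ba|=\sum_ja_j$. Let $B_\ba$ be the set of the $2^{|\ba|}$ indices $\bk$ with $2^{a_j}\le k_j<2^{a_j+1}$ for all $j$. The Fej\'er kernel
\[
\mathcal F_M(t)=\sum_{|n|<M}(1-|n|/M)e^{i\pi nt/2}
\]
takes values in $[0,M]$ and has integral $4$ over its period. Take $M_j=2^{a_j+3}$, so that every $\mathbf n$ arising from $B_\ba$ has $\prod_j(1-|n_j|/M_j)\ge2^{-d}$. Then
\[
\sum_{\bk\in B_\ba}I_\bk^2\le\iint\prod_j\mathcal F_{M_j}(u_j-u_j')\,d\mu(\bu)\,d\mu(\bu')
\le\frac{4\prod_jM_j}{\max_jM_j}.
\]
In the last step we kept one factor with the largest $M_j$, bounded the others by their maxima, and used the uniform margin in the remaining coordinate. As $\omega_k\ge k$, taking $C=C_X$ and expectations yields
\[
\sum_{\bk\in B_\ba}\delta_\bk^2\le c\,2^{-|\ba|-\max_ja_j}.
\]

Write $\ell=\max_ja_j$ and $r=d\ell-|\ba|\ge0$. At most $(r+1)^d$ vectors $\ba$ share a given pair $(\ell,r)$. For $t>0$, summing two geometric series in $\ell$ gives
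\begin{align*}
\#\{\bk:\delta_\bk\ge t\}
&\le c\sum_{r\ge0}(r+1)^d\sum_{\ell\in\mathbb Z}\min\big\{2^{d\ell-r},\,t^{-2}2^{r-(d+1)\ell}\big\}\\
&\le c\,t^{-2d/(2d+1)}\sum_{r\ge0}(r+1)^d2^{-r/(2d+1)}\le c\,t^{-2d/(2d+1)}.
\end{align*}
This is the bound on $\delta_n^*$. Now apply \eqref{opt} to the projection on the $n$ functions $T_\bk$ with the largest $\delta_\bk$. We get $n\lambda_{2n}\le\sum_{j>n}(\delta_j^*)^2\le cn^{-1-1/d}$, which gives the bound on $\sigma_n$. \hfill$\Box$

\subsection*{3. Uniform convergence at a random value of the covariate}

We first prove the upper bound.

\head{Proposition 3.1.} In every model and for all $K\ge1$,
\[
\big(\E\|R_K(X)\|_\infty^2\big)^{1/2}\le cK^{-1/(2d)}.
\]
Moreover, $\|R_K(X)\|_\infty=o\big(K^{-1/(2d)}\log^2K\big)$ almost surely.

\head{Proof.} Every continuous $g$ satisfies $\|g\|_\infty\le2^{d/2}\sum_\bk|\langle g,T_\bk\rangle|$. By Minkowski's inequality, \eqref{min} and Lemma 2.1,
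\[
\big(\E\|R_K(X)\|_\infty^2\big)^{1/2}\le c\sum_\bk\min\{\sigma_{K+1},\delta_\bk\}
\le c\Big(K\sigma_{K+1}+\sum_{n>K}\delta_n^*\Big)\le cK^{-1/(2d)}.
\]
The Rademacher-Menshov inequality \cite{zy} states that orthogonal random variables $Z_1,\dots,Z_K$ satisfy
\[
\E\max_{n\le K}(Z_1+\dots+Z_n)^2\le c\log^2(2K)\sum_{n\le K}\E Z_n^2.
\]
Apply it, for each $\bk$, to $Z_n=\alpha_{K+n}(X)\langle\varphi_{K+n},T_\bk\rangle$, and sum over $\bk$ as above. For $V_j=\max_{2^j\le K\le2^{j+1}}\|R_K(X)\|_\infty$, $j\ge1$, this gives $\E V_j^2\le cj^22^{-j/d}$. Therefore $\sum_j2^{j/d}j^{-4}V_j^2$ is almost surely finite, and its terms tend to zero. \hfill$\Box$

\medskip
For the lower bound we use a path that consists of many small oscillations. The projection on the principal components gathers them into one spike.

\head{Proposition 3.2.} For every $K\ge1$ there is a model with $\E\|R_K(X)\|_\infty\ge cK^{-1/(2d)}$.

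\head{Proof.} The model below has rank greater than $K$, and hence a positive error. So it suffices to prove the bound for large $K$. Let $m=4^r$ be the smallest power of $4$ with $m^d\ge4K$, and put $N=m^{d-1}$. Then
\[
4^{-d-1}Nm<K\le Nm/4.
\]

\emph{A matrix.} Let $J$ be the $4\times4$ matrix of ones, and put $U=(\frac12J-I)^{\otimes r}$. This $m\times m$ matrix is symmetric and orthogonal, with entries $\pm m^{-1/2}$. The four Walsh vectors of $\mathbb R^4$ are eigenvectors of $J$. Their tensor products give an orthonormal eigenbasis $\mathbf w_1,\dots,\mathbf w_m$ of $U$ whose entries are also $\pm m^{-1/2}$. Number them so that the first $m_+$ have eigenvalue $1$ and the others have eigenvalue $-1$. Since $\operatorname{tr}U=(-2)^r$, we have $m_+\ge m/4$.

\emph{A family of copulas.} Divide $[0,1]^d$ into cubes of side $1/m$, indexed by $\mathbb Z_m^d$. Group them into the $N$ diagonals $\{(j,j+t_2,\dots,j+t_d):j\in\mathbb Z_m\}$, which we number $t=1,\dots,N$. Let $C^t$ be the copula whose density is $m^{d-1}$ on diagonal $t$ and zero elsewhere. On every cube of the grid, $C^t$ is affine in each variable.

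Fix a nonzero $\kappa\in C_c^\infty(0,1)$ that is orthogonal to affine functions and has $|\kappa'|\le1$. If $\mathbf z$ is the lower corner of cube $j$ of diagonal $t$, put
\[
\chi_{t,j}(\bu)=m^{-1}\prod_{i=1}^d\kappa\big(m(u_i-z_i)\big).
\]
These functions have disjoint supports and equal norms, and they are orthogonal to every $C^{t'}$. Also $|\partial_1\cdots\partial_d\chi_{t,j}|\le m^{d-1}$. Hence $C^t+\sum_jy_j\chi_{t,j}$ is a copula for every $\mathbf y\in[-1,1]^m$.

\emph{The model.} Let $\mathbf e_i$ be the coordinate vectors of $\mathbb R^m$. The covariate selects the pair $(t,\mathbf y)$ as follows, the sign being fair and independent of the rest:
\begin{itemize}
\item $(t,\pm\sqrt m\,U\mathbf e_i)$ with probability $1/(2Nm)$, for each $t\le N$ and $i\le m$;
\item $(t,\pm\sqrt m\,\mathbf w_i)$ with probability $q_{t,i}$, for each $t\le N$ and $i\le m_+$.
\end{itemize}
The $q_{t,i}$ are positive, sum to $1/2$, and decrease strictly in the lexicographic order of $(t,i)$.

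Because of the random sign, $\Gamma$ is the orthogonal sum of the covariance $\Gamma_0$ of the term $C^t$ and the covariance $\Gamma_1$ of the term $\sum_jy_j\chi_{t,j}$. The rank of $\Gamma_0$ is at most $N$. After multiplying $\kappa$ by a suitable number in $[1/2,1]$, we may assume that $\Gamma_0$ and $\Gamma_1$ have no common positive eigenvalue. In the system $(\chi_{t,j})$ the operator $\Gamma_1$ is block diagonal. Up to a common factor, its block $t$ is
\[
\frac1{2Nm}I+\sum_{i\le m_+}q_{t,i}\mathbf w_i\mathbf w_i^{\top}.
\]

\emph{The remainder.} The first $K$ eigenfunctions of $\Gamma$ include exactly the first $K'$ of $\Gamma_1$, where $K-N\le K'\le K\le Nm_+$. On each block $t\le(K-N)/m$, the projection on them is therefore $\sum_{i\le m_+}\mathbf w_i\mathbf w_i^\top=(I+U)/2$.

Suppose that $X$ selects $(t,\pm\sqrt m\,U\mathbf e_i)$ for such a $t$. Since $U^2=I$, the coefficients of $R_K(X)$ in this block are $\pm\sqrt m\,(U\mathbf e_i-\mathbf e_i)/2$. The $i$th has modulus at least $(\sqrt m-1)/2\ge\sqrt m/4$. Thus
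\[
\|R_K(X)\|_\infty\ge\frac{|\langle R_K(X),\chi_{t,i}\rangle|}{\|\chi_{t,i}\|_1}
\ge\frac{\sqrt m}{4}\,\frac{\|\chi_{t,i}\|_2^2}{\|\chi_{t,i}\|_1}\ge cm^{-1/2}.
\]
This event has probability $\lfloor(K-N)/m\rfloor/(2N)$, which is at least $4^{-d-2}$ for large $K$. Finally, $m\asymp K^{1/d}$. \hfill$\Box$

\medskip
The preceding model depends on $K$. For $d=2$, the case of \cite{ds}, one model works for all $K$. It is built so that \eqref{KL} is a sine series arranged by decreasing variance. K\"orner \cite{ko} and Temlyakov \cite{te} showed that ordering a Fourier series by the size of its coefficients can spoil its convergence. We need this effect at every scale, from a positive measure with uniform margins.

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=e^{2\pi it}$. Fix a nonzero function $a\ge0$ in $C_c^\infty(1,2)$. For $r=1,2$, let $\nu_r$ be the image of $a(t)\,dt$ under the parabola $t\mapsto r(t,-t^2/2)\in\mathbb T^2$. The measure $\nu=\nu_1+\sqrt2\,\nu_2$ has $C^\infty$ marginal densities $f_1,f_2$. Scale $a$ so that $f_1,f_2\le1/2$. Then
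\begin{equation}\label{mu}
\mu=\nu+\frac{(1-f_1)\otimes(1-f_2)}{1-\nu(\mathbb T^2)}
\end{equation}
is a probability measure on $\mathbb T^2$ with uniform margins. Let $W$ have law $\mu$, let $X$ be uniform on $[0,1]^2$ and independent of $W$, and put
\begin{equation}\label{model}
Y_j=2\operatorname{dist}(W_j+X_j,\mathbb Z),\qquad j=1,2.
\end{equation}

\head{Proposition 3.3.} In model \eqref{model}, $\E\|R_K(X)\|_\infty\ge cK^{-1/4}$ for all $K\ge1$, with $c$ depending only on $a$.

\head{Proof.} Given $X=x$, both $Y_j$ are uniform on $[0,1]$. Hence $C_x(u,v)-uv$ is the conditional mean of $(\mathbb I\{Y_1\le u\}-u)(\mathbb I\{Y_2\le v\}-v)$. For $k\ge1$,
\[
\int_0^1(\mathbb I\{Y_j\le u\}-u)\sin(\pi ku)\,du=\frac{\cos(\pi kY_j)}{\pi k}=\frac{\cos2\pi k(W_j+X_j)}{\pi k}.
\]
Put $\hat\mu(k,l)=\E\,e(kW_1+lW_2)$. In the orthonormal basis $S_{kl}(u,v)=2\sin(\pi ku)\sin(\pi lv)$, $k,l\ge1$, the coefficients of $C_x(u,v)-uv$ are therefore
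\[
\alpha_{kl}(x)=\frac1{\pi^2kl}\operatorname{Re}\big[\hat\mu(k,l)e(kx_1+lx_2)+\hat\mu(k,-l)e(kx_1-lx_2)\big].
\]
The variables $\alpha_{kl}(X)$ are centered and uncorrelated. So $\bar C(u,v)=uv$, and $S_{kl}$ is an eigenfunction of $\Gamma$ with eigenvalue $\rho_{kl}^2/(2\pi^4)$, where
\begin{equation}\label{rho}
\rho_{kl}=\frac{\big(|\hat\mu(k,l)|^2+|\hat\mu(k,-l)|^2\big)^{1/2}}{kl}.
\end{equation}
By Lemma A.1, $|\alpha_{kl}(x)|\le\rho_{kl}\le c(k+l)^{-5/2}$. For real $m>0$, the series
\[
R^{(m)}(x,\bu)=\sum_{\rho_{kl}\le m^{-5/2}}\alpha_{kl}(x)S_{kl}(\bu)
\]
thus converges absolutely and uniformly for $\bu\in\mathbb R^2$. It is odd and $2$-periodic in each coordinate of $\bu$, so its modulus has the same supremum on $\mathbb R^2$ as on $[0,1]^2$. We evaluate it at $\bu=2X$ and integrate term by term:
\[
\E\|R^{(m)}(X)\|_\infty\ge\big|\E R^{(m)}(X,2X)\big|
=\frac1{2\pi^2}\bigg|\sum_{\rho_{kl}\le m^{-5/2}}\frac{\operatorname{Re}[\hat\mu(k,l)-\hat\mu(k,-l)]}{kl}\bigg|.
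\]
By Lemma A.2, the right-hand side is at least $cm^{-1/2}$ for large $m$.

Given $K$, choose $m$ so that $m^{-5/2}$ is the $K$th largest $\rho_{kl}$. Lemma A.2 shows that $K\asymp m^2$ and that the number $N$ of pairs with $\rho_{kl}=m^{-5/2}$ is $o(m^2)$. The difference $R^{(m)}(x)-R_K(x)$ is the projection of $D(x,\cdot)$ on a subspace of the span of these $N$ functions $S_{kl}$. Its $L^2$ norm is at most $\sqrt N\,m^{-5/2}$, so its supremum norm is at most $2Nm^{-5/2}=o(m^{-1/2})$. This proves the claim for large $K$. The remaining values are covered by decreasing $c$, since $\Gamma$ has infinite rank. \hfill$\Box$

\medskip
In this model the functions $S_{kl}$ are bounded by $2$ and their scores are trigonometric polynomials. Assuming bounded eigenfunctions and smooth scores thus does not improve the rate. The same law of $C_X$ also arises from a real covariate, by a Borel coding of the square. Propositions 3.1 to 3.3 together prove our first main result.

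\head{Theorem 3.1.} Let $d\ge2$. In every model, the expansion \eqref{KL} converges uniformly in $\bu$ for almost every $x$. As a function of $K\ge1$,
\[
\sup_{\text{all models}}\E\|R_K(X)\|_\infty\asymp K^{-1/(2d)}.
\]
For $d=2$, a single model satisfies $\E\|R_K(X)\|_\infty\asymp K^{-1/4}$.

\subsection*{4. Uniform convergence at a fixed value and consistency of the estimator}

The estimator \eqref{est} is used at a prescribed $x$, which may lie in the exceptional set of Theorem 3.1. To study this case, fix $p\ge1$, $s>0$ and $L\ge2$. Let $\mathcal M(s,L)$ be the class of models that satisfy the following hypotheses.

\medskip
(H.1) -- $X$ takes values in $[0,1]^p$ and has a density $f_X\ge1/L$ there.

(H.2) -- For every $\bu$, the function $x\mapsto C_x(\bu)$ has $s$-H\"older norm at most $L$.

\medskip\noindent
With $r=\lceil s\rceil-1$, this norm is the largest of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-H\"older constants of those of order $r$. In this section, constants depend only on $d,p,s,L$. Put
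\[
\theta=\frac2{d+2}-\frac p{2s+p}=\frac{4s-pd}{(d+2)(2s+p)}.
\]

\head{Proposition 4.1.} Consider a model in $\mathcal M(s,L)$ and $K\ge1$. Then $\sigma_{K+1}\le cK^{-s/p-1/2}$. If $\sigma_{K+1}=0$, then $R_K$ vanishes identically. Otherwise,
\begin{equation}\label{fixed}
\sup_{x\in[0,1]^p}\|R_K(x)\|_\infty\le c\,\sigma_{K+1}^{\theta}.
\end{equation}

\head{Proof.} The first bound is standard (see \cite{gl1}). Piecewise polynomial approximation in $x$ gives a sum of $n$ products within $cn^{-s/p}$ of $D$, and we apply \eqref{opt}. If $\sigma_{K+1}=0$, the continuous function $R_K$ vanishes almost everywhere, hence everywhere.

Now let $\sigma=\sigma_{K+1}>0$, and define $b,h\in(0,1]$ by
\[
b^{s+p/2}=h^{1+d/2}=\sigma.
\]
Fix $(x,\bu)$. Choose a cube of side $b$ in $[0,1]^p$ containing $x$. For a function $g$ of the covariate, let $A_0g$ be the value at $x$ of the least-squares polynomial of degree less than $s$ fitted to $g$ on this cube. Then $A_0g=\int\psi g$, where $\psi$ is supported in the cube and $|\psi|\le cb^{-p}$. Put $A_1g=g(x)-A_0g$.

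Similarly, for a function $g$ on $[0,1]^d$, let $B_0g$ be its average over a cube of side $h$ in $[0,1]^d$ containing $\bu$. Put $B_1g=g(\bu)-B_0g$. Taylor's formula and the Lipschitz property of copulas give
\[
|A_1D|\le cb^s,\qquad |B_1D|\le ch,\qquad |A_1B_1D|\le ch,
\]
uniformly in any remaining variable.

The functions $\eta_k=\alpha_k/\sigma_k$ are orthonormal in $L^2(f_X\,dx)$. By (H.1), \eqref{dual} and Bessel's inequality,
\begin{equation}\label{bessel}
\begin{aligned}
\sum_k(A_0\eta_k)^2&\le cb^{-p},&\qquad \sum_k\sigma_k^2(A_1\eta_k)^2&\le cb^{2s},\\
\sum_k(B_0\varphi_k)^2&\le h^{-d},& \sum_k\sigma_k^2(B_1\varphi_k)^2&\le ch^2.
\end{aligned}
\end{equation}
Almost every section $D(x',\cdot)$ lies in the closed span of the $\varphi_k$, and almost every section $D(\cdot,\bu')$ lies in the closed span of the $\eta_k$. By continuity, this holds for all sections. So the series $D=\sum_k\sigma_k\eta_k\otimes\varphi_k$ converges in $L^2$ of either variable when the other is fixed. It follows that
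\[
A_iB_jR_K=\sum_{k>K}\sigma_k(A_i\eta_k)(B_j\varphi_k)\qquad\text{for }(i,j)\ne(1,1).
\]
By \eqref{bessel} and the Cauchy-Schwarz inequality,
\[
|A_0B_0R_K|\le c\sigma b^{-p/2}h^{-d/2},\qquad
|A_1B_0R_K|\le cb^sh^{-d/2},\qquad
|A_0B_1R_K|\le cb^{-p/2}h.
\]
For the fourth term we use the retained components, for which $\sigma_k\ge\sigma$:
\[
|A_1B_1R_K|\le|A_1B_1D|+\frac1\sigma\sum_{k\le K}\sigma_k^2|A_1\eta_k|\,|B_1\varphi_k|\le ch+c\sigma^{-1}b^sh.
\]
Each of the four bounds is at most $cb^{-p/2}h=c\sigma^\theta$, and the four terms add up to $R_K(x,\bu)$. \hfill$\Box$

\medskip
We now build the examples. In both, $X$ is uniform on $[0,1]^p$, and $x_0$ and $\bu_0$ denote the centers of $[0,1]^p$ and $[0,1]^d$. For $h\in\{\frac12,\frac14,\dots\}$, the sets $E_h=\{u:h/2<|u-\frac12|\le h\}$ have length $h$ and partition $[0,1]\setminus\{\frac12\}$. Hence
\begin{equation}\label{base}
\frac12+\frac12\sum_hh^{1-d}\,\mathbb I\{\bu\in E_h^d\}
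\end{equation}
is the density of a copula $C^0$, which will be the partial copula.

Fix an even $C^\infty$ function $\zeta$, supported in $[-1,1]$ and equal to a positive constant on $[-\frac12,\frac12]$, with $\int\zeta=0$ and $\int\zeta^2=1$. Define
\begin{align*}
\psi_b(x)&=b^{-p/2}\prod_{i=1}^p\zeta\Big(\frac{x_i-1/2}{b}\Big),&
w_j(x)&=\sqrt2\sin(2\pi jx_1),\\
\chi_h(\bu)&=h^{-d/2}\prod_{i=1}^d\zeta\Big(\frac{u_i-1/2}{h}\Big),&
g_j(\bu)&=2^{d/2}\sin(2\pi ju_1)\prod_{i=2}^d\sin(\pi u_i).
\end{align*}
If $b'\le b/2\le1/4$, then $\psi_b$ is constant on the support of $\psi_{b'}$, so the two are orthogonal. The same holds for $\chi_h$ and $\chi_{h'}$. By reflection in the first coordinate, $w_j\perp\psi_b$ and $g_j\perp\chi_h$. All these functions have unit norm, and $\psi_b$ and $w_j$ have mean zero. Also $w_j(x_0)=g_j(\bu_0)=0$.

Given a dyadic $h$, define $t$ and $b$ by $t=h^{1+d/2}=b^{s+p/2}$, and suppose that $b\le1/4$. Our building block is
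\[
Q_{j,h}=t\,\big(2\psi_b\otimes g_j+2w_j\otimes\chi_h+3w_j\otimes g_j\big).
\]
It does not contain the product $\psi_b\otimes\chi_h$ of the two spikes. However, both terms of its singular value expansion do:
\begin{equation}\label{svd}
Q_{j,h}=4t\,\frac{\psi_b+2w_j}{\sqrt5}\otimes\frac{\chi_h+2g_j}{\sqrt5}
+t\,\frac{w_j-2\psi_b}{\sqrt5}\otimes\frac{2\chi_h-g_j}{\sqrt5}.
\end{equation}
At $(x_0,\bu_0)$ these terms equal $c_0t^\theta$ and $-c_0t^\theta$, where $c_0=\frac45\zeta(0)^{p+d}$. The function $Q_{j,h}(x,\cdot)$ vanishes on the boundary of $[0,1]^d$, and
\begin{equation}\label{dens}
|\partial_{u_1}\cdots\partial_{u_d}Q_{j,h}(x,\bu)|\le c\big(jb^s+h^{1-d}\,\mathbb I\{\bu\in E_h^d\}\big).
\end{equation}

\head{Proposition 4.2.} For every $s>0$, there is a model in $\mathcal M(s,L)$ with the following properties. Its positive eigenvalues are distinct and decrease geometrically. All its scores and eigenfunctions are $C^\infty$. For a constant $c>0$,
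\[
R_K(x_0,\bu_0)=-c\,\sigma_{K+1}^\theta\quad\text{for odd }K,\qquad
R_K(x_0,\bu_0)=0\quad\text{for even }K.
\]

\head{Proof.} Choose a dyadic $h_1$ so small that the associated $b_1$ and $t_1$ are less than $1/4$. Put $h_j=h_1^j$, so that $b_j=b_1^j$ and $t_j=t_1^j$. Define
\[
C_x=C^0+\varepsilon\sum_{j\ge1}Q_{j,h_j}(x,\cdot).
\]
Since $\sum_jjb_j^s<\infty$, a comparison of \eqref{dens} with \eqref{base} shows that every $C_x$ is a copula when $\varepsilon>0$ is a small constant.

We check (H.2). The terms of $Q_{j,h_j}$ containing $w_j$ have H\"older norm at most $cj^{\lceil s\rceil}h_j$, which is summable. The other terms add up to $F(x)=2\sum_jt_jg_j(\bu)\psi_{b_j}(x)$. This series converges uniformly together with its derivatives of order at most $r=\lceil s\rceil-1$. The derivatives of order $r+1$ of its $j$th term are bounded by $cb_j^{s-r-1}$. They are supported in the shell $b_j/2\le|x-x_0|_\infty\le b_j$, and these shells are disjoint. So the derivatives of order $r+1$ of $F$ are bounded by $c|x-x_0|^{s-r-1}$ for $x\ne x_0$. Integration along segments shows that those of order $r$ are $(s-r)$-H\"older, uniformly in $\bu$. Thus (H.2) holds for small $\varepsilon$.

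The blocks are centered and mutually orthogonal in both variables. Hence \eqref{svd} provides the terms of \eqref{KL}, and the $\sigma_k$ are
\[
4\varepsilon t_1>\varepsilon t_1>4\varepsilon t_2>\varepsilon t_2>\cdots.
\]
Every complete block vanishes at $(x_0,\bu_0)$. For even $K$ no block is split. For $K=2j-1$ we have $\sigma_{K+1}=\varepsilon t_j$ and $R_K(x_0,\bu_0)=-\varepsilon c_0t_j^\theta$. \hfill$\Box$

\head{Proposition 4.3.} Let $s\ge p$. For every $K\ge1$, there is a model in $\mathcal M(s,L)$ with exactly $K+1$ positive eigenvalues, all distinct, such that
\[
|R_K(x_0,\bu_0)|\ge cK^{-\theta(s/p+1/2)}.
\]

\head{Proof.} Take the largest dyadic $h$ with $t=h^{1+d/2}\le(4^pK)^{-s/p-1/2}$. Then $t\asymp K^{-s/p-1/2}$ and $b\le1/4$.

Choose $K-1$ disjoint cubes of a common side of order $K^{-1/p}$ in $[0,\frac14]\times[0,1]^{p-1}$. Place a rescaled copy of $\zeta^{\otimes p}$ on each cube and on its mirror image in $\{x_1=\frac12\}$, and normalize. This gives orthonormal functions $v_2,\dots,v_K$ with disjoint supports and $|v_i|\le c\sqrt K$. They are orthogonal to $1$, $\psi_b$ and $w_1$. For distinct numbers $\beta_i\in(4,5)$, define
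\[
C_x=C^0+\varepsilon\Big(Q_{1,h}(x,\cdot)+t\sum_{i=2}^K\beta_iv_i(x)g_i\Big).
\]
Because the supports are disjoint, $t\sum_i\beta_iv_i(x)g_i(\bu)$ has H\"older norm in $x$ at most $ctK^{1/2+s/p}\le c$. Its mixed derivative in $\bu$ is at most $ctK^{3/2}\le cK^{1-s/p}\le c$ in modulus. The block $Q_{1,h}$ has bounded H\"older norm and satisfies \eqref{dens}. So the model belongs to $\mathcal M(s,L)$ for a small $\varepsilon$ independent of $K$.

Its $\sigma_k$ are the $K-1$ numbers $\varepsilon\beta_it$, followed by $4\varepsilon t$ and $\varepsilon t$. The remainder $R_K$ is thus $\varepsilon$ times the last term of \eqref{svd}, and $R_K(x_0,\bu_0)=-\varepsilon c_0t^\theta$. \hfill$\Box$

\medskip
We can now state our second main result.

\head{Theorem 4.1.} Let $d\ge2$, $p\ge1$, $s>0$ and $L\ge2$.
\begin{enumerate}
\item[(i)] If $s>pd/4$, then \eqref{KL} converges uniformly in $(x,\bu)$ for every model in $\mathcal M(s,L)$.
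\item[(ii)] If $s\le pd/4$, then \eqref{KL} diverges at $(x_0,\bu_0)$ for some model in $\mathcal M(s,L)$. Its partial sums can be unbounded if $s<pd/4$, and they are always bounded if $s=pd/4$.
\item[(iii)] If $s>pd/4$ and $s\ge p$, then, as a function of $K\ge1$,
\[
\sup_{\mathcal M(s,L)}\ \sup_{x}\|R_K(x)\|_\infty\asymp K^{-\frac{4s-pd}{2p(d+2)}}.
\]
\end{enumerate}

\head{Proof.} The sign of $\theta$ is that of $4s-pd$, and $\sigma_{K+1}\to0$. Parts (i) and (ii) therefore follow from Propositions 4.1 and 4.2. Part (iii) follows from Propositions 4.1 and 4.3, since $\theta(s/p+1/2)=(4s-pd)/(2p(d+2))$. \hfill$\Box$

\medskip
The range $pd/4<s<p$ is nonempty only for $d\le3$. There, Proposition 4.2 shows that \eqref{fixed} is still sharp, but we do not determine the worst order in $K$.

We end with the estimator \eqref{est} in the setting of \cite{ds}, where $d=2$ and $p=1$. Fix $K$ and $x$. Suppose that $\hat{\bar C}$ and the $\hat\varphi_k$ are uniformly consistent and that the $\hat\alpha_k(x)$ are consistent. By the triangle inequality, as the sample size grows,
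\[
\|\hat C_x-C_x\|_\infty\stackrel{P}{\longrightarrow}\|R_K(x)\|_\infty.
\]
Over $\mathcal M(2,L)$ and $x\in[0,1]$, the largest value of this limit has order $K^{-3/4}$, however well the ingredients are estimated.

Without uniform smoothness in $x$, the limit need not even be bounded in $K$. Take the model of Proposition 4.2 with $s<1/2$. It has smooth scores, a uniform covariate and distinct eigenvalues, and its unexplained variance decreases geometrically. Yet $\|R_K(x_0)\|_\infty\to\infty$ along odd $K$. Hence the finite-rank assumption in \cite{ds} cannot be replaced by these conditions and a high percentage of explained variance.

\begin{center}
\section*{Appendix}
\end{center}

Here $\mu$ is the measure \eqref{mu}, $\rho_{kl}$ is given by \eqref{rho}, and constants may depend on $a$. For $y_1,y_2>0$ and $\phi\in\mathbb T$, put
\[
G(y_1,y_2)=a(y_1/y_2)\,y_1^{-1}y_2^{-3/2},\qquad z(\phi)=e(\phi)+e(2\phi).
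\]
The function $G$ is homogeneous of degree $-5/2$ and satisfies $0\le G\le c(y_1+y_2)^{-5/2}$. Also $|z(\phi)|=2|\cos\pi\phi|$.

\head{Lemma A.1.} For $k,l\ge1$,
\[
\frac{\hat\mu(k,l)}{kl}=e^{-i\pi/4}G(k,l)\,z\Big(\frac{k^2}{2l}\Big)+O\big((k+l)^{-7/2}\big),\qquad
\frac{\hat\mu(k,-l)}{kl}=O\big((k+l)^{-7/2}\big).
\]

\head{Proof.} The product term in \eqref{mu} is smooth, so its Fourier coefficients decay faster than any power. Next,
\[
\hat\nu_r(k,\pm l)=\int a(t)\,e\big(r(kt\mp lt^2/2)\big)\,dt.
\]
Consider the frequency $(k,-l)$, or the frequency $(k,l)$ with $k/l\notin[\frac12,3]$, in which case $G(k,l)=0$. The derivative of the phase has modulus at least $c(k+l)$ on $[1,2]$. Repeated integration by parts again gives decay faster than any power.

For $k/l\in[\frac12,3]$, complete the square:
\[
\hat\nu_r(k,l)=e\Big(\frac{rk^2}{2l}\Big)\int a(t)e^{-i\pi rl(t-k/l)^2}dt.
\]
Write $a(t)=\int\hat a(\xi)e(\xi t)\,d\xi$. By the Fresnel integral, the last integral equals
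\[
\frac{e^{-i\pi/4}}{\sqrt{rl}}\int\hat a(\xi)\,e(\xi k/l)\,e^{i\pi\xi^2/(rl)}d\xi
=\frac{e^{-i\pi/4}}{\sqrt{rl}}\big(a(k/l)+O(1/l)\big).
\]
Add the terms $r=1,2$ with weights $1$ and $\sqrt2$, and divide by $kl\asymp(k+l)^2$. \hfill$\Box$

\head{Lemma A.2.} There are $c_1,c_2>0$ such that, as $m\to\infty$, both $\#\{\rho_{kl}>m^{-5/2}\}$ and $\#\{\rho_{kl}\ge m^{-5/2}\}$ are asymptotic to $c_1m^2$, and
\[
m^{1/2}\sum_{\rho_{kl}\le m^{-5/2}}\frac{\operatorname{Re}[\hat\mu(k,l)-\hat\mu(k,-l)]}{kl}\longrightarrow-c_2.
\]

\head{Proof.} Put mass $m^{-2}$ at each point $(k/m,\,l/m,\,k^2/(2l))$ of $(0,\infty)^2\times\mathbb T$. We claim that these measures converge vaguely to Lebesgue measure. We use van der Corput's estimate \cite{zy}: if $f''$ is a constant $\beta$ with $0<|\beta|\le1$, then a sum of $e(f(k))$ over $N$ consecutive integers is $O(N|\beta|^{1/2}+|\beta|^{-1/2})$. Fix an integer $n\ne0$, and restrict $(k/m,l/m)$ to a compact rectangle in $(0,\infty)^2$. For each $l$, the sum of $e(nk^2/(2l))$ over $k$ is then $O(\sqrt m)$. The claim follows from Weyl's criterion.

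On such a rectangle, Lemma A.1 gives, uniformly,
\[
m^{5/2}\rho_{kl}=G|z|+O(1/m),\qquad
m^{5/2}\,\frac{\hat\mu(k,l)-\hat\mu(k,-l)}{kl}=e^{-i\pi/4}Gz+O(1/m),
\]
where $G=G(k/m,l/m)$ and $z=z(k^2/(2l))$. The set $\{G|z|=1\}$ is Lebesgue null. Regard the two counts divided by $m^2$, and the normalized sum in the statement, as integrals against our measures. Their restrictions to the rectangle then converge to the corresponding Lebesgue integrals.

All three integrands are bounded in modulus by
\[
2\min\{1,m^{5/2}\rho_{kl}\}\le c\big(1+(k+l)/m\big)^{-5/2}.
\]
The function $(1+y_1+y_2)^{-5/2}$ is decreasing and integrable on the quadrant, so we may let the rectangle increase to $(0,\infty)^2$. The normalized counts thus converge to the measure $c_1\in(0,\infty)$ of $\{G|z|>1\}$. The normalized sum converges to
\[
\operatorname{Re}\bigg[e^{-i\pi/4}\iint G(y_1,y_2)\int_{\mathbb T}z(\phi)\,\mathbb I\{G(y_1,y_2)|z(\phi)|\le1\}\,d\phi\,dy_1\,dy_2\bigg].
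\]
Where $G\le1/2$, the inner integral is $\int_{\mathbb T}z=0$. Where $G>1/2$, the set $\{\phi:G|z(\phi)|>1\}$ is an arc $(-\tau,\tau)$ with $0<\tau<1/2$. The inner integral is then
\[
-\int_{-\tau}^{\tau}z(\phi)\,d\phi=-\frac1\pi\sin(2\pi\tau)\big(1+\cos2\pi\tau\big)<0.
\]
Since $\{G>1/2\}$ has positive measure, the limit is negative. \hfill$\Box$

\end{document}
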